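# Tight Polynomial-Time Bounds for Stochastic Shortest Path on Succinct MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A succinct Markov decision process (MDP) is a while loop with one linear guard and nondeterministically chosen linear updates. Chatterjee, Fu, Goharshady and Okati bound its stochastic shortest path value from above by linear programming and from below by quadratic programming. We first show that the best such lower bound is computable in polynomial time. We then allow nested loops, branching, and contracting or expanding updates, for programs whose tests observe one linear quantity. If such a program terminates, its value is $\lambda x+\kappa\ln x+O(1)$, for rewards of either sign. The slope $\lambda$ is computed exactly in polynomial time, and $\kappa$ is obtained by linear programming. For terminating loops of the original model the method is complete: it decides whether the value is a nonconstant linear function up to bounded error.

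## 1 Introduction

*Succinct MDPs.* The stochastic shortest path (SSP) problem asks for the optimal expected reward collected before a target is reached. Chatterjee, Fu, Goharshady and Okati [1] study it for infinite-state MDPs described by a single linear while loop.

*Known bounds.* Their method searches for linear potential functions. The best upper bound of this kind is found in polynomial time, and the best lower bound is reduced to quadratic programming. They give no guarantee on the distance between the two bounds. They observe that logarithmic values escape the method, and they leave nested loops and more general templates as future work.

*Our contributions.*

1. We remove quadratic programming. The optimal bounds of [1] have a closed form, and when both are nonconstant they differ by an explicit constant (Theorem 1).
2. Our main result concerns *rank-one* programs, which have arbitrary control flow and affine updates but whose tests observe one linear quantity $x$. They include every loop that can exit and has a nonconstant potential in the sense of [1]. Every terminating rank-one program has value
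$$\lambda x+\kappa\ln x+O(1)$$
(Theorem 2). The slope $\lambda$ is rational and computable in polynomial time. The coefficient $\kappa$ is computable to any precision, in polynomial time if, for example, no update expands $x$ (Theorem 3).
3. We show that nothing is lost by the restriction to rank one when one seeks tight linear bounds in the model of [1]. A terminating loop whose value is nonconstant linear up to bounded error has rank one (Theorem 4). For general control flow, the slope is uncomputable in rank two (Remark 2).

*Comparison with template methods.* A template method returns a bound when a certificate of a chosen shape happens to exist. We prove that matching bounds always exist. We do not assume bounded differences. As a result, optional stopping can fail for the linear term, and no fixed choice of action per location need be near-optimal (Example 2).

## 2 Definitions and Examples

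### 2.1 Succinct MDPs with General Control Flow

A *program* has finitely many locations, variables $v\in\mathbb R^n$, and finitely many actions. An action $a$ belongs to one location and has:

- an enabling condition, which is a Boolean combination of linear inequalities;
- a bounded random reward, independent of $v$, with mean $r_a$;
- finitely many *branches*, each with a positive probability, a target location and an update $v:=Av+Bu+d$.

The vector $u$ consists of independent bounded sampling variables, drawn afresh at every step. All data, including the means and the endpoints of the ranges of these variables, are rationals in binary. A run stops at the first time $T$ at which no action is enabled. Nested loops, conditionals, and probabilistic and nondeterministic choice translate directly into this form.

*Simple loops.* The succinct MDPs of [1], which we call *simple loops*, have one location and one branch per action. All actions share the guard $x(v)\ge0$ or $x(v)>0$, where $x(v)=c\cdot v+c_0$ and $c\ne0$. A simple loop is *additive* if $c^{\mathsf T}A=c^{\mathsf T}$ for every action.

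*Rank.* Let $(L_q)$ be the smallest family of spaces of linear forms such that:

- $L_q$ contains the linear parts of the inequalities tested at $q$;
- if a branch with matrix $A$ leads from $q$ to $q'$ and $y\in L_{q'}$, then $y\circ A\in L_q$.

The *rank* of the program is $\max_q\dim L_q$. By rank one we mean rank at most one. In that case fix a generator $x_q$ of each $L_q$. Every branch acts on the current value of $x_q$ by
$$x:=\alpha x+\xi,$$
where the *multiplier* $\alpha$ is rational and $\xi$ is a bounded random variable. (If $L_q=0$, we take $\alpha=0$ on the branches leaving $q$.) So a rank-one program is equivalent to a program with one variable.

### 2.2 Stochastic Shortest Path

Policies may use history and randomization. A policy is *proper* if $\mathbb ET<\infty$. The value $\mathrm{supval}$ is the supremum of the expected total reward over proper policies. Results for the infimum follow by negating the rewards.

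A program is *terminating* if $\sup_\sigma\mathbb E^\sigma T$ is bounded on bounded sets of valuations, at every location. A nonnegative ranking supermartingale that is bounded on bounded sets certifies this. In rank one, $\mathrm{Time}(R)$ denotes the supremum of $\mathbb E^\sigma T$ over all policies and all starting configurations with $|x|\le R$.

*Potential functions.* For a simple loop, [1] considers affine functions $h$ such that

- $K\le h\le K'$ on the valuations produced by an exiting iteration, and
- one iteration changes $h$ by a bounded amount.

We call these *potentials*. An *upper potential* satisfies $h\ge r_a+\mathbb E_ah$ on the guard for every $a$, and gives the bound $h-K$. A *lower potential* satisfies the reverse inequality for some action, its *witness*, and gives the bound $h-K'$.

**Remark 1.** The lower bound needs the witness to be proper. Take the guard $x\ge0$, the action $x:=x-1$ with reward $0$, and the action $x:=x+1$ with reward $-1$. Then $h=x$ is a lower potential with $K'=0$, but the value is $0$.

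### 2.3 Illustrative Examples

**Example 1 (Decrement or halve).**
```
while x >= 1 do
  [] x := x - 1   reward 1
  [] x := x / 2   reward 5
```
The value is $x+O(1)$, although Lemma 1 shows that every potential is constant.

**Example 2 (Speculate or spend).**
```
while x >= 1 do
  [] if prob(1/2) x := 3x/2 else x := x/2   reward 1
  [] x := x - 1                             reward 1
```
For large $C$, the function $x+C\ln(1+x)$ is a ranking supermartingale. The value is $x+\frac{2}{\ln(4/3)}\ln x+O(1)$. Each action alone earns only one of the two terms.

**Example 3 (Nested loops).**
```
while x >= 1 do
  x := 2x
  while x >= 1 and prob(1/2) do
    [] x := x - 1   reward 1
    [] x := x - 3   reward 2
  x := x / 2
```
The value is $2x+O(1)$.

## 3 Theoretical Results

### 3.1 Potential Functions on Simple Loops

This subsection does not assume termination.

**Lemma 1.** Suppose a simple loop can exit and has a nonconstant potential $h$. Then the loop is additive and $h=yx+\text{const}$ for a number $y$.

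*Proof.* Let $p\ne0$ be the linear part of $h$. For every action, $p^{\mathsf T}(A-I)v$ is bounded on a half-space, so $p^{\mathsf T}A=p^{\mathsf T}$.

Fix a valuation $v$, an action and a sample that cause an exit, and let $c\cdot z=0$. Replacing $z$ by $-z$ if necessary, assume $c\cdot Az\le0$. For all $j\ge0$, the valuation $v+jz$ satisfies the guard and exits under the same action and sample. So $h$ is bounded on this ray, and $p\cdot z=0$. Hence $p$ is parallel to $c$, and $c^{\mathsf T}A=c^{\mathsf T}$ for every action. ∎

Constant potentials give no bound better than $0$, so only additive loops remain. For these, let $g_a$ be the expected decrease of $x$ under $a$, and let $\delta$ be the largest possible one-step decrease.

**Theorem 1.** Consider an additive simple loop started at a value $x$ satisfying the guard. If all $g_a\le0$, no policy is proper. Otherwise put $\lambda=\max\{r_a/g_a:g_a>0\}$.

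1. If $r_a>\lambda g_a$ for some $a$, then $\mathrm{supval}=+\infty$.
2. Otherwise
$$\min\{\lambda x,\lambda(x+\delta)\}\le\mathrm{supval}\le\max\{\lambda x,\lambda(x+\delta)\}.$$
The left side is the best bound from a lower potential with a proper witness. The right side is the best bound from an upper potential.

The case and both bounds are computable in polynomial time.

*Proof.* Let $n_a$ be the expected number of uses of $a$ under a proper policy. Wald's identity gives $x-\mathbb Ex_T=\sum_ag_an_a$. Since $x_T<x$, some $g_a$ is positive. Conversely, always playing an action with $g_a>0$ is proper, because $g_a\mathbb E\min(T,k)\le x+\delta$ for all $k$.

The expected reward of a proper policy is
$$\lambda(x-\mathbb Ex_T)+\sum_a(r_a-\lambda g_a)n_a,\qquad x_T\in[-\delta,0].$$
Let $a^*$ attain $\lambda$. In case 1, the offending action $a$ has $g_a\le0$, so always playing it takes infinite expected time. Play $a$ for $k$ steps and then $a^*$. As $k\to\infty$, both $n_a$ and the reward tend to infinity. In case 2, the sum is nonpositive for every policy and is zero for $a^*$, which gives the bounds.

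For $h=yx+\text{const}$, the upper condition reads $yg_a\ge r_a$ for all $a$. The lower condition reads $yg_a\le r_a$ for the witness. Neither depends on the valuation. They force $y\ge\lambda$ and $y\le\lambda$ respectively, and $y=\lambda$ satisfies both. The exit values have closure $[-\delta,0]$, so the best bounds from $h$ are the maximum and the minimum of $yx$ and $y(x+\delta)$. Both are nondecreasing in $y$. ∎

### 3.2 Rank-One Programs

**Theorem 2.** Let $q$ be a location of a terminating rank-one program. There are $\lambda\in\mathbb Q$ and $\kappa\in\mathbb R$ such that
$$\mathrm{supval}(q,v)=\lambda x+\kappa\ln x+O(1)\qquad\text{for }x=x_q(v)\ge1 .$$
The same holds, with its own coefficients, for $x=-x_q(v)\ge1$.

*Proof sketch.*

- Termination forces a normal form, in which some actions are translations with negative drift and the others shrink $x$ multiplicatively in the long run.
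- A finite MDP whose probabilities are reweighted by the multipliers determines $\lambda$.
- A second finite MDP, restricted to the actions that preserve $\lambda$, determines $\kappa$.
- A supermartingale gives the upper bound. A policy that first collects the logarithmic term and then the linear term gives the lower bound.

The rest of this section is the formal proof.

*Behaviour for large $|x|$.* When $|x|$ is large, the enabled actions depend only on the location and the sign of $x$. A branch with $\alpha\ne0$ then determines the next sign. Let $S$ be the set of pairs (location, sign) that have an enabled action for large $|x|$. We call them *states*, and treat the copies of an action at the two signs as distinct actions.

From now on $x$ denotes the absolute value. Branches with $\alpha=0$, and branches leaving $S$, are redirected to a sink $\bot$. Every other branch has the form
$$(s,x)\mapsto(s',\alpha x+\xi),\qquad\alpha>0,\quad|\xi|\le\Delta .$$

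For a large constant $R$, let $\tau$ be the first time the run reaches $\bot$ or $x<R$. We take $R$ so large that $x\ge R$ implies $\alpha x+\xi\ge\alpha x/2\ge1$. At time $\tau$, the program has stopped or $x$ lies in a fixed bounded set. By termination, $\mathbb E\tau<\infty$ for every policy, and the expected reward after $\tau$ is $O(1)$ uniformly. It therefore suffices to estimate the optimal reward before $\tau$.

*Notation.* All functions vanish at $\bot$, and $\mathbb E_a$ omits the branches to $\bot$. For an action $a$ at $s$, a vector $b\in\mathbb R^S$ and a function $\Phi$, write
$$\nabla_ab=\mathbb E_a[b_{s'}]-b_s,\qquad D_a\Phi=\mathbb E_a[\Phi(s',\alpha x+\xi)]-\Phi(s,x).$$
Put $\ell_a=\mathbb E_a[\ln\alpha]$ and $\mu_a=\mathbb E_a[\xi]$.

A *positional* policy fixes one action per state. An *end component* is a set of states with a set of actions under which it is closed and strongly connected. A *circulation* is a nonzero vector $f\ge0$, indexed by actions, with $\sum_af_a\nabla_ab=0$ for all $b$. Its support splits into disjoint end components. Every circulation is a positive combination of *simple* circulations, which are the stationary distributions of recurrent classes of positional policies [2, 3].

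We use strict complementarity [4] for the linear program $\max f\cdot w$ in the following form.

**Lemma 2.** Let $A'$ be a set of actions with weights $w_a$, and suppose $f\cdot w\le0$ for every circulation on $A'$. Then some $b$ satisfies $w_a+\nabla_ab\le0$ on $A'$. The inequality is strict unless $a$ is in the support of a circulation on $A'$ with $f\cdot w=0$.

We also use Poisson's equation [2]: under a positional policy, a function on $S$ with mean zero on every recurrent class equals $-\nabla b$ for some $b$.

### 3.3 A Normal Form

**Lemma 3.** In polynomial time one can compute a rational change of variable $x\mapsto x/h_s+\psi_s$, with $h_s>0$, and a set of *neutral* actions, such that afterwards:

1. the neutral actions form disjoint end components, and each has $\alpha\equiv1$ and $\mu_a<0$;
2. every other action has a branch to $\bot$ or satisfies $\mathbb E_a[1/\alpha]>1$;
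3. every circulation has $f\cdot\ell\le0$, with equality exactly when it uses only neutral actions.

*Proof.* We use the following observation three times.

$(*)$ Fix a policy that stays in an end component. Let $\Phi$ have bounded one-step differences, be bounded on bounded subsets of $x\ge1$, and tend to infinity with $x$. Then $\Phi$ cannot have nonnegative drift at all large $x$.

Indeed, for large $R$, optional stopping would bound $\Phi(s,x)$ by a constant for all $x$.

*Step 1.* Suppose a simple circulation has $f\cdot\ell>0$. Poisson's equation gives $\varphi$ with $\ell_a+\nabla_a\varphi=f\cdot\ell$ on its support. Then $\ln x+\varphi_s$ contradicts $(*)$. So Lemma 2 applies to $\ell$ and yields a vector $b$.

Call an action neutral if it is in the support of a circulation with $f\cdot\ell=0$. A sum of such circulations has exactly the neutral actions as its support, so these actions form disjoint end components. Moreover, $\ell_a+\nabla_ab$ is zero on neutral actions and negative on the others. Multiplying $x$ by $e^{b_s}$ at each state $s$ changes the multipliers to $\tilde\alpha=\alpha e^{b_{s'}-b_s}$.

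*Step 2.* We claim that $\tilde\alpha\equiv1$ on each neutral component. Suppose not, and play its neutral actions uniformly at random. By Jensen's inequality, the irreducible matrix with entries $\mathbb E[1/\tilde\alpha;\,s\to s']$ has all row sums at least $1$, and one row sum larger than $1$. So it has a positive eigenvector $k$ with eigenvalue $\varrho>1$.

In the rescaled variable, $\ln x$ has drift $O(1/x)$, and $k_s/x$ has drift $(\varrho-1)k_s/x+O(1/x^2)$. For large $C$, the function $\ln x+Ck_s/x$ contradicts $(*)$.

*Step 3.* We now find the neutral actions without computing logarithms. Consider the rational system
$$h_s\ge1,\qquad h_s\le\mathbb E_a[h_{s'}/\alpha]\quad\text{for each action $a$ at $s$ with no branch to }\bot.\tag{1}$$
By Jensen's inequality, a multiple of $(e^{-b_s})$ is a solution, and it is strict at every non-neutral action in (1).

For any solution $h$, the vector $(h_se^{b_s})$ has $\nabla_a\ge0$ on neutral actions. By the maximum principle it is constant on each neutral component. Hence $\alpha h_s/h_{s'}=1$ on neutral branches, and the neutral constraints are tight.

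A rational point $h$ in the relative interior of (1) is therefore tight at exactly the neutral actions. Dividing $x$ by $h_s$ gives item 2 and makes $\alpha\equiv1$ on neutral actions. Rescaling does not change $f\cdot\ell$, so item 3 holds.

*Step 4.* If a simple neutral circulation had $f\cdot\mu\ge0$, Poisson's equation would give a function $x+\varphi_s$ contradicting $(*)$. By Lemma 2, some $\psi$ satisfies $\mu_a+\nabla_a\psi<0$ on all neutral actions. A rational $\psi$ is found by linear programming, and adding it to $x$ completes item 1. ∎

This change of variable preserves the form of Theorem 2, so we assume it has been made. The next lemma absorbs errors of order $1/x$.

**Lemma 4.** Let $B$ be a set of neutral actions that supports no circulation. There is a function $G$, bounded on $x\ge1$, such that for large $x$:

- $D_aG\le-1/x$ if $a$ is non-neutral or $a\in B$;
- $D_aG\le0$ if $a$ is neutral and none of its successor states has an action in $B$;
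- $D_aG\le O(1/x)$ for every $a$.

*Proof.* Let $n_s$ be the maximal expected number of consecutive $B$-steps from $s$. It is finite because $B$ contains no end component. We have $\nabla_an\le-1$ on $B$, and $n_s=0$ if $s$ has no action in $B$.

The function $1-1/x$ has nonpositive drift under neutral actions, by concavity. Under any other action its drift is at most $-c/x$ for some $c>0$, by Lemma 3(2). Take $G=C(1-1/x)+2n_s/x$ with $C$ large. ∎

The next lemma replaces the bounded-difference condition. Fix a policy and $p>0$. Call the history at a time $k<\tau$ *slow* if, with conditional probability at least $p$, the rest of the run up to $\tau$ avoids $\bot$ and has at most $|S|$ non-neutral steps.

**Lemma 5.** As $k\to\infty$, both $\mathbb E[\ln x_k;\tau>k]$ and $\mathbb E[x_k;\tau>k,\text{ slow at }k]$ tend to $0$.

*Proof.* We have $\ln x_k\le\ln x_0+O(k)$, and $k\,\mathbb P(\tau>k)\to0$ because $\mathbb E\tau<\infty$. This gives the first limit.

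A continuation with at most $|S|$ non-neutral steps satisfies $x_{k+i}\ge cx_k-Ci$ for constants $c,C>0$. Together with $\tau-k\ge1$, this shows that the expected remaining time after a slow history is at least $c'x_k$. The second expectation is thus at most $\mathbb E(\tau-k)^+/c'$, which tends to $0$. ∎

**Lemma 6.** The following system has a solution:
$$t\ge0,\qquad t_s\ge\mathbb E_a[\alpha t_{s'}]\ \text{ for every action $a$ at $s$},\qquad t_s\ge1\ \text{ on neutral components}.\tag{2}$$

*Proof.* Suppose not. Farkas' lemma gives $y_a\ge0$ and a nonzero vector $z\ge0$, supported on neutral components, with
$$\sum_{a\text{ at }s}y_a+z_s\le m_s:=\sum_ay_a\mathbb E_a[\alpha;\,s'=s].$$
Define a policy as follows. At a state with $m_s>0$, play $a$ with probability $y_a/m_s$. With probability $z_s/m_s$, switch permanently to neutral actions. With the remaining probability, switch permanently to an arbitrary policy.

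On the support of $m$, the matrix $M_{s\tilde s}=\sum_{a\text{ at }s}(y_a/m_s)\mathbb E_a[\alpha;s'=\tilde s]$ satisfies $mM=m$. Pick $s^*$ with $z_{s^*}>0$. In the graph of $M$, choose a strongly connected class $J$ that can reach $s^*$ and has no incoming edge. Then $m_JM_J=m_J$, so $M_J$ has Perron root $1$ and a positive right eigenvector $e$.

A *$J$-step* is a choice of action and branch that stays in $J$ without a switch. If it has probability $p$, give it the new probability $\tilde p=p\,\alpha e_{s'}/e_s$. This defines an irreducible Markov chain $\tilde{\mathbb P}$ on $J$. At each state, Jensen's inequality gives
$$\tilde{\mathbb E}\ln(\alpha e_{s'}/e_s)\ge-\ln\sum_{J\text{-steps}}p\ge0 .$$
The last inequality is strict at some state, because $s^*\in J$ or an edge leaves $J$. By the ergodic theorem, the product $\Pi_k$ of the first $k$ multipliers grows exponentially, $\tilde{\mathbb P}$-almost surely.

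Start in $J$. Let $F_k$ be the event that the first $k$ steps are $J$-steps and $\sum_{j\le k}1/\Pi_j\le L$. Choose $L$ so that $\tilde{\mathbb P}(F_k)\ge1/2$ for all $k$, and take $x_0\ge2L\max(R,\Delta)$. On $F_k$, for $j\le k$,
$$x_j=\Pi_j\Big(x_0+\sum_{i=1}^j\xi_i/\Pi_i\Big)\ge\Pi_jx_0/2\ge R .$$
Hence $\tau>k$ on $F_k$, and
$$\mathbb E[x_k;F_k]\ge\tfrac{x_0}2\,\tilde{\mathbb E}[e_{s_0}/e_{s_k};F_k],$$
which is bounded away from $0$. But histories in $F_k$ are slow, since the policy may follow a shortest path to $s^*$ and switch there. This contradicts Lemma 5. ∎

### 3.4 The Two Coefficients

Both coefficients come from finite MDPs in which some disjoint end components are contracted. A *node* is a contracted component or a state outside all of them. Suppose each node selects one action, or a simple circulation inside it. This selection *lifts* to a positional policy: the other states of the component use its internal actions to reach the selection almost surely.

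*The linear coefficient.* For a neutral component $C$, let $\rho_C$ be the maximum of $(f\cdot r)/(-f\cdot\mu)$ over its neutral circulations. A simple circulation attains it. Fix a rational solution $t$ of (2). By the minimum principle, $t$ is constant on each neutral component.

Contract the neutral components, and build an average-reward MDP on the nodes with $t>0$:

- A non-neutral action $a$ moves from node $\nu$ to node $\nu'$ with probability $\mathbb E_a[\alpha;s'\in\nu']\,t_{\nu'}/t_\nu$. The missing probability goes to an absorbing state.
- A neutral component $C$ may also *cash*, which leads to an absorbing state with reward $\rho_C/t_C$ per step.
- All other rewards are $0$.

This MDP has a rational optimal gain $g$ and an optimal positional policy [2]. Put $\lambda_s=t_sg_s$. States with $t_s=0$ lead only to such states or to $\bot$; there we put $\lambda_s=0$ and select any action. The optimality equation for the gain gives $\lambda\ge\rho_C$ on $C$, and
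$$\varepsilon_a:=\lambda_s-\mathbb E_a[\alpha\lambda_{s'}]\ge0 .$$
Call $a$ *tight* if $\varepsilon_a=0$. Neutral actions are tight.

Let $\pi^{\rm lin}$ be the lifted optimal policy, where cashing selects a simple circulation attaining $\rho_C$. It uses only tight actions, and $\lambda=\rho_C$ wherever it cashes. If $\lambda_s\ne0$, it reaches a cashing component from $s$ with positive probability. Therefore:

**(S1)** Under $\pi^{\rm lin}$, every history ending in a state with $\lambda_s\ne0$ is slow.

**(S2)** Under any policy, every history ending in a state with $\lambda_s<0$ is slow.

To prove (S2), let $U_0=\emptyset$. Form $U_{j+1}$ by adding to $U_j$ every node all of whose non-neutral actions have a branch into $U_j$. From a node outside $\bigcup_jU_j$ one can avoid cashing forever, so $\lambda\ge0$ there. Inside the union, a neutral step keeps the node. A non-neutral step lowers the index $j$ with probability at least the smallest branch probability $p_{\min}$. So (S2) holds with $p=p_{\min}^{|S|}$.

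*The logarithmic coefficient.* Define the residual reward
$$w_a=r_a+\mathbb E_a[\lambda_{s'}\xi].$$
Since $\lambda\ge\rho_C$ on $C$, every neutral circulation has $f\cdot w\le0$. The *rate* of a simple circulation on tight actions is
$$\mathrm{rate}(f)=\begin{cases}(f\cdot w)/(-f\cdot\ell)&\text{if $f$ is not neutral},\\0&\text{if $f$ is neutral and }f\cdot w=0,\\-\infty&\text{if $f$ is neutral and }f\cdot w<0.\end{cases}$$
The neutral recurrent classes of $\pi^{\rm lin}$ are its cashing classes, which have rate $0$. So all its recurrent classes have finite rate.

Keep only the tight actions and contract their maximal end components. For such a component $E$, let $\theta_E$ be the largest rate in $E$. At $E$, one may take a tight action that is not internal to $E$. If $\theta_E>-\infty$, one may instead stop with payoff $\theta_E$. Reaching $\bot$ pays $0$.

Every node has a choice, because a component with no outgoing tight action contains a recurrent class of $\pi^{\rm lin}$. The contracted MDP has no end component, so it ends almost surely. Let $\kappa$ be its value. Then
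$$\nabla_a\kappa\le0\ \text{ for tight }a,\qquad\kappa\text{ is constant and at least }\theta_E\text{ on }E.$$
Let $\pi^{\log}$ be a lifted optimal policy, where stopping selects a circulation of rate $\theta_E$. Then $\kappa_s$ is the expected rate of the recurrent class that $\pi^{\log}$ reaches from $s$, with $\bot$ counted as $0$.

### 3.5 Upper Bounds

Put $\hat w_a=w_a+\mathbb E_a[\kappa_{s'}\ln\alpha]$. A simple circulation on tight actions lies in some component $E$, so
$$f\cdot\hat w=f\cdot w+\kappa_E\,f\cdot\ell\le0 .$$
Lemma 2 gives $b$ with $\hat w_a+\nabla_ab\le0$ for all tight $a$.

Let $\gamma$ be the least positive value of $-f\cdot w$ over simple neutral circulations, or $1$ if there is none. Let $B$ be the set of neutral actions with $\kappa_s<0$ and $\hat w_a+\nabla_ab>-\gamma$. A simple circulation on $B$ would have $f\cdot w>-\gamma$, hence rate $0$, and this would force $\kappa\ge0$ on it. So $B$ supports no circulation. Take $G$ from Lemma 4.

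Put $e_a(x)=\mathbb E_a[\kappa_{s'}\ln(1+\xi/(\alpha x))]$, and choose $K$ with $|e_a(x)|\le K/x$. Define
$$H(s,x)=\lambda_sx+\kappa_s\ln x+b_s+KG(s,x).$$
Then
$$r_a+D_aH=-\varepsilon_ax+(\nabla_a\kappa)\ln x+(\hat w_a+\nabla_ab)+e_a(x)+KD_aG .$$
We check that this is nonpositive for large $x$. If $a$ is not tight, the first term dominates. If $a$ is tight, the first three terms are nonpositive, and there are three cases.

- If $a$ is non-neutral or in $B$, the last two terms sum to at most $K/x-K/x=0$.
- If $a$ is neutral and $\kappa_s\ge0$, then $e_a(x)\le\kappa_s\mu_a/x\le0$. Its component has no action in $B$, so $D_aG\le0$.
- If $a$ is neutral, $\kappa_s<0$ and $a\notin B$, the third term is at most $-\gamma$ and the last two are at most $O(1/x)$.

So for large $R$, under every policy, the expected reward up to time $\tau\wedge k$ is at most
$$H(s,x)-\mathbb E H(s_{\tau\wedge k},x_{\tau\wedge k}).$$
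At time $\tau$ we have $H=O(1)$. Before $\tau$ we have $H\ge-C\,(x\mathbf 1_{\lambda_s<0}+\ln x+1)$ for a constant $C$. By (S2) and Lemma 5, the negative part of $H(s_k,x_k)$ on $\{\tau>k\}$ has expectation tending to $0$. The expected reward before $\tau$ is therefore at most $\lambda_sx+\kappa_s\ln x+O(1)$, uniformly over policies.

### 3.6 Lower Bounds

**Lemma 7.** Let $\pi$ be a positional policy on tight actions whose recurrent classes have finite rates. Let $\kappa^\pi_s$ be the expected rate of the class reached from $s$, with $\bot$ counted as $0$. For large $R$,
$$\mathbb E^\pi\sum_{i<\tau}w_{a_i}=\kappa^\pi_s\ln x+O(1).$$

*Proof.* Under $\pi$ we have $\nabla\kappa^\pi=0$. By the definition of rates, $w_a+\mathbb E_a[\kappa^\pi_{s'}\ln\alpha]$ has mean zero on every recurrent class. So it equals $-\nabla_ab$ for some $b$. For $\Phi=\kappa^\pi_s\ln x+b_s$,
$$w_a+D_a\Phi=\mathbb E_a[\kappa^\pi_{s'}\ln(1+\xi/(\alpha x))].$$
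This error is $O(1/x)$. It vanishes on neutral recurrent classes, where $\kappa^\pi=0$.

The neutral actions that $\pi$ uses outside those classes support no circulation. Apply Lemma 4 to them. At every step the absolute error is at most a constant times $-D_aG$, so its expected sum is $O(1)$. Sum the displayed identity up to $\tau\wedge k$ and let $k\to\infty$, using Lemma 5. ∎

Let $\sigma_k$ follow $\pi^{\log}$ for $k$ steps and $\pi^{\rm lin}$ afterwards. It uses only tight actions, so for every $j$,
$$\mathbb E\sum_{i<\tau\wedge j}r_{a_i}=\lambda_sx-\mathbb E[\lambda_{s_{\tau\wedge j}}x_{\tau\wedge j}]+\mathbb E\sum_{i<\tau\wedge j}w_{a_i}.$$
Let $j\to\infty$. By (S1) and Lemma 5, the expected reward of $\sigma_k$ before $\tau$ is
$$\lambda_sx+\mathbb E^{\sigma_k}\sum_{i<\tau}w_{a_i}+O(1),$$
with a constant independent of $k$ and $x$.

Apply Lemma 7 to both policies at time $k$. The expected sums of $w$ under $\sigma_k$ and under $\pi^{\log}$ differ by
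$$O\big(\mathbb E^{\pi^{\log}}[1+\ln x_k;\tau>k]\big).$$
This tends to $0$ by Lemma 5. So for large $k$, the policy $\sigma_k$ earns at least $\lambda_sx+\kappa_s\ln x-O(1)$. This completes the proof of Theorem 2. ∎

## 4 Computational Results

### 4.1 Computing the Bounds

Let $N$ be the size of the program. Let $\chi\in(0,1]$ be a lower bound on $-f\cdot\ell$ over all simple non-neutral circulations. Some dependence on $\chi$ is to be expected, since $\kappa$ itself can be as large as $1/\chi$.

**The Algorithm TightBounds.**

1. *Reduction.* Propagate the tested forms backwards along the branches, rejecting if a location receives two independent forms. Build the states $S$.
2. *Normal form.* Find a relative interior point of (1) and the shift $\psi$.
3. *Linear term.* Solve (2), compute each $\rho_C$, and solve the average-reward MDP of Section 3.4. This gives $\lambda$, $w$ and the tight actions.
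4. *Logarithmic term.* For each maximal end component $E$ of the tight actions, minimize $\theta$ over $(\theta,b)$ subject to
$$w_a+\theta\ell_a+\nabla_ab\le0\qquad(a\in E).$$
Add the constraint $\theta\ge0$ if $E$ has a neutral circulation with $f\cdot w=0$. Use the optima as the payoffs $\theta_E$, and solve the second MDP to obtain $\kappa$.
5. *Output.* Undo the change of variable.

*Correctness and running time.* Each form in Step 1 is obtained along a path with no repeated location, so it has polynomial size. Steps 2 and 3 solve polynomially many rational linear programs.

By Lemma 2, the optimum in Step 4 is $\theta_E$. The only irrational data are the $\ell_a$. Round them to within $\eta\le\chi/2$, keeping the value $0$ on neutral actions. Every finite rate changes by at most $2\|w\|_\infty\eta/\chi^2$. The same bound then holds for each finite $\theta_E$ and for $\kappa$.

*Size of the additive constant.* The quantities $h,\psi,t,\lambda,w,\varepsilon_a,\gamma$ and those in Lemma 4 are rationals of polynomial size. Finite rates are at most $2^{\mathrm{poly}(N)}/\chi$ in absolute value.

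The vectors $b$ in Sections 3.5 and 3.6 solve linear systems with a rational matrix of polynomial size and right-hand sides of that magnitude. By Cramer's rule they can be chosen within a bound of the same form. The threshold $R$ and the $O(1)$ terms of those sections are bounded by fixed polynomials in these quantities and in the reciprocals of the rational margins. The constants of Lemma 5 occur only in terms that tend to zero. This proves the following.

**Theorem 3.** For a terminating rank-one program, $\lambda$ is computable exactly in time polynomial in $N$. Given $\chi$, the coefficient $\kappa$ is computable to within $2^{-p}$ in time polynomial in $N$, $p$ and $\log(1/\chi)$. There is a fixed polynomial $P$ such that, with $C=(2/\chi)^{P(N)}$,
$$|\mathrm{supval}-\lambda x-\kappa\ln x|\le C\,(1+\mathrm{Time}(C))\qquad\text{for all }x\ge1 .$$

Thus an explicit termination certificate yields explicit upper and lower bounds whose difference does not depend on the initial valuation.

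Suppose no branch between states has a multiplier above $1$ before the change of variable. Then a nonzero $-f\cdot\ell$ is a sum of nonnegative terms, one of which is at least $2^{-\mathrm{poly}(N)}$. So we may take $\chi=2^{-\mathrm{poly}(N)}$, and the whole computation is polynomial. This covers all terminating rank-one simple loops, by Lemma 3(3).

### 4.2 Completeness for Simple Loops

**Theorem 4.** Consider a terminating simple loop with any number of variables and arbitrary linear updates. One can decide in polynomial time whether $\mathrm{supval}=h+O(1)$ on the guard for some nonconstant affine $h$, and compute such an $h$ when it exists.

*Proof.* Suppose $h$ exists, with linear part $p$, and fix $v_0$ in the guard. We show that the loop has rank one.

First assume that $p$ is not parallel to $c$, so that $p$ is nonzero on $\ker c$. If an action had $c^{\mathsf T}A=\alpha c^{\mathsf T}$, always playing it would earn the same finite reward throughout $v_0+\ker c$. This is impossible, since $h$ is unbounded below there. So every $c^{\mathsf T}A$ is nonzero on $\ker c$.

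If $z\in\ker c$ and $c\cdot Az<0$, the action exits at once from $v_0+jz$ for large $j$. The value is then bounded below along this ray, so $p\cdot z\ge0$. Hence on $\ker c$, every $c^{\mathsf T}A$ is a negative multiple of $p$. Now take $z\in\ker c$ with $p\cdot z>0$. For large $j$, every action exits at once from $v_0+jz$. The value stays bounded while $h\to\infty$, a contradiction.

So $p=\lambda c$ with $\lambda\ne0$, and $\mathrm{supval}(v)=\lambda x(v)^++O(1)$ on all of $\mathbb R^n$. Termination makes the rewards absolutely summable, so the optimality inequality $\mathrm{supval}\ge r_a+\mathbb E_a\mathrm{supval}$ holds on the guard [5]. Applying it at $v_0+jz$ and letting $j\to\infty$ gives
$$\lambda(c\cdot Az)^+\le\lambda\,c\cdot z\qquad\text{whenever }c\cdot z\ge0 .$$
If $\lambda>0$, then $c\cdot Az\le0$ on $\ker c$. If $\lambda<0$, then $c\cdot Az>0$ whenever $c\cdot z>0$, so $c\cdot Az\ge0$ on $\ker c$ by continuity. In both cases $c^{\mathsf T}A$ vanishes on $\ker c$, and the loop has rank one.

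The algorithm therefore tests the rank and computes $\lambda$. If $\lambda=0$, Theorem 2 rules out a nonconstant $h$. If $\lambda\ne0$, only actions with $\alpha=1$ are tight. These are neutral, so $\kappa=0$ and $h=\lambda x$ works. ∎

### 4.3 Remarks

**Remark 2 (Rank two).** For terminating deterministic programs with two variables, the slope is uncomputable, even when the value is promised to be $0$ or $x+O(1)$.

To see this, take a two-counter machine and add a third counter that starts at $\lfloor x\rfloor$ and is decremented at every simulated step. Stop when it reaches zero. If the machine halts earlier, empty the third counter with reward $1$ per decrement. Two variables suffice: first compute $y=2^{\lfloor x\rfloor}$ by doubling and reset $x$ to $0$, and then use Minsky's encoding $y=2^i3^j5^k$ with $x$ as scratch space [6]. The running time is bounded on bounded sets, and the slope is $1$ exactly when the machine halts.

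**Remark 3 (Scope).** In Theorems 2–4, termination is a hypothesis that the algorithm does not decide. The additive term is bounded but not computed exactly.

## 5 Case Studies

The following values are calculated by hand from Theorem 1 and Section 3.4. The first four programs are from [1], and their slopes agree with the experiments reported there.

| Program | Determining quantity | Value up to $O(1)$ |
|---|---|---|
| Gambler's Ruin | $r/g=0.4/0.2$ | $2x$ |
| 2D Robot Planning | $r/g=1/0.2$ | $5(x-y)$ |
| Mini-roulette | 11-to-1 bet, $\frac{11/13}{1/13}$ | $11x$ |
| American Roulette | 2-to-1 bet, $\frac{12/19}{1/38}$ | $24x$ |
| Example 1 | $\rho=1$; halving is not tight | $x$ |
| Example 1, decrement unrewarded | $\lambda=0$, $\theta=5/\ln2$ | $5\log_2x$ |
| Example 2 | both actions are tight | $x+\frac2{\ln(4/3)}\ln x$ |
| Example 3 | neutral after rescaling the inner loop | $2x$ |

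In Example 2, speculation preserves $\mathbb Ex$ and has $\ell=\frac12\ln\frac34$. A near-optimal policy speculates for a long time. Most runs end in this phase and earn the logarithmic term. The rare surviving runs carry almost all of $\mathbb Ex$, which spending then collects. If the factor $3/2$ is slightly decreased, speculation is no longer tight and the logarithmic term disappears. If it is increased, (2) becomes infeasible and the program is not terminating.

## 6 Related Works

*Potential functions.* The closest work is [1]. Polynomial templates for expected costs were developed by Ngo et al. [7] and Wang et al. [8], and Hark et al. [9] give optional-stopping rules for lower bounds. These methods apply to programs of any rank, but do not guarantee that the bounds they find are close.

*Random walks and counters.* Giesl, Giesl and Hark [10] treat single-guard loops with constant-probability translations and no nondeterminism. They reduce to the guard expression and use Wald's identity to obtain linear runtime bounds with equal slopes, and they also compute exact runtimes. The proof of Theorem 1 uses the same two ideas.

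Brázdil et al. [11] relate the minimal termination time of one-counter MDPs to the optimal counter trend. Growth orders for several counters are studied in [12, 13], where duality between flows and ranking functions is a basic tool. These models have additive updates only. Exact threshold questions for one-counter termination times are Positivity-hard [14].

*Techniques.* End components and ratio objectives follow de Alfaro [3]. Solving optimality equations order by order, and normalizing nonnegative matrices by a positive vector, go back to Veinott [15]. The change of measure in Lemma 6 is standard for random affine recursions [16]. Our contribution is to derive the normal form from termination alone, and to obtain the two-term expansion under optimal control.

## 7 Conclusion

The lower bounds of [1] need no quadratic programming. For terminating rank-one programs, one linear and one logarithmic term describe the value up to a constant, whatever the control flow and the signs of the rewards. Two questions remain open. The first is whether the expansion extends to programs with improper policies, as it does for additive simple loops. The second is which terms appear when rewards depend polynomially on $x$.

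## References

1. K. Chatterjee, H. Fu, A. K. Goharshady, N. Okati. Computational approaches for stochastic shortest path on succinct MDPs. IJCAI 2018.
2. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
3. L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
4. A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
5. E. B. Dynkin, A. A. Yushkevich. *Controlled Markov Processes*. Springer, 1979.
6. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
7. V. C. Ngo, Q. Carbonneaux, J. Hoffmann. Bounded expectations: resource analysis for probabilistic programs. PLDI 2018.
8. P. Wang, H. Fu, A. K. Goharshady, K. Chatterjee, X. Qin, W. Shi. Cost analysis of nondeterministic probabilistic programs. PLDI 2019.
9. M. Hark, B. L. Kaminski, J. Giesl, J.-P. Katoen. Aiming low is harder: induction for lower bounds in probabilistic program verification. POPL 2020.
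10. J. Giesl, P. Giesl, M. Hark. Computing expected runtimes for constant probability programs. CADE 2019.
11. T. Brázdil, A. Kučera, P. Novotný, D. Wojtczak. Minimizing expected termination time in one-counter Markov decision processes. ICALP 2012.
12. T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan. Deciding fast termination for probabilistic VASS with nondeterminism. ATVA 2019.
13. M. Ajdarów. Polynomial VASS MDPs. arXiv:2611.04082, 2026.
14. J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. arXiv:2302.13675, 2023.
15. A. F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* 40, 1969.
16. C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 1991.
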